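\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G_\sigma}
\newcommand{\Hs}{\mathcal H_\sigma}
\newcommand{\op}{\mathrm{op}}

\title{Recovery of Riemannian Quantities from a Noisy Density\\ via Smoothness at Zero Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Li and Yao proved that three derivatives of the Gaussian-smoothed uniform distribution on a compact submanifold $M\subset\R^D$ recover its tangent spaces, dimension and second fundamental form, with explicit rates in the noise level $\sigma$. We give a short proof under the same hypotheses. It rests on one qualitative fact: after the Gaussian factor in the distance to $M$ is divided out, the density extends across $\sigma=0$ as a jointly differentiable function of the point and of $\sigma$, and it is even in $\sigma$. One substitution in an arbitrary fixed chart shows this, with no expansion of the integrand. The error bounds then follow from Taylor's theorem on a compact set. As a by-product, the $O(\sigma)$ errors for hypersurfaces and totally umbilical submanifolds improve to $O(\sigma^2)$.
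\end{abstract}

\section{Introduction}
When points of a $d$-dimensional submanifold $M\subset\R^D$ are observed with Gaussian noise, their law has a smooth positive density $P_\sigma$ on the whole ambient space. For small noise, $-2\sigma^2\log P_\sigma$ is close to the squared distance to $M$, whose derivatives contain the tangent spaces and the curvature \citep{AM98}. The question is whether this approximation survives differentiation, and with what error.

\citet{CLY26} answer this question on every closed tube of radius less than the reach. They expand the embedding and the volume element in exponential coordinates, with a frame and a cutoff that move with the observation point. They then split the integral into a Gaussian term and three error terms, and bound each error with its derivatives up to order three. The geometric conclusions need three further arguments: the Davis--Kahan theorem for tangent spaces, a comparison with an auxiliary normal field in two distance regimes for hypersurfaces, and a chain of resolvent estimates in general codimension. We know of no other proof of the complete result.

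Parts of the picture appear elsewhere. \citet{LY26} use the same expansion for manifold fitting, and \citet{SS26} obtain the mean curvature term of the score by Laplace's method. For $C^3$ manifolds, \citet{KSS25} show that $I_D+\sigma^2\nabla^2\log P_\sigma$ is within $O(\sigma|\log\sigma|^3)$ of the derivative of the nearest-point projection. At distance $O(\sigma)$ from $M$, \citet{BD26} expand the score and the log-Hessian for manifolds with corners, and \citet{QY26} derive the Hessian eigengap for $C^2$ manifolds from posterior moments.

Our proof treats $\sigma$ as an ordinary real variable, which may be zero or negative. We show that the normalized density is $C^4$ in $(y,\sigma)$ jointly. This assertion is local and contains no rate, so it can be checked in one fixed chart. Compactness then supplies the uniformity, Taylor's theorem supplies the rates for all derivatives at once, and the symmetry $\sigma\mapsto-\sigma$ removes the linear term. No exponential map, moving frame or remainder in the integrand occurs. The geometric part shortens as well. One use of the chain rule handles both tangent spaces and curvature in general codimension, and one exact cancellation handles hypersurfaces.

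The ingredients are classical. Localizing and rescaling is Laplace's method, as in \citet{CLY26}; see \citet[Section~7.7]{Hor90} for stationary phase with parameters. The idea of expressing short-time asymptotics as smoothness and parity in $\sqrt t$ is borrowed from the heat calculus \citep{Mel93,Gri04}. Charts centered at the projection are used for score approximation by \citet{FSLN26}, and \citet{LSY26} bound derivatives of a rescaled Gaussian phase on a manifold through an integral representation. The contour formula for spectral projectors \citep{Kat76} is also used by \citet{CLY26}, to whom all the estimators below are due. Our contribution is the reduction of their theorem to a single regularity statement, and the sharper bounds that result.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:density} states the regularity theorem and the expansions it implies. Sections~\ref{sec:geometry} and~\ref{sec:sample} state the population and sample-level bounds, and Section~\ref{sec:proofs} proves them.

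\subsection{Main Results}
Let $M$ be compact and of class $C^k$, $k\ge6$, with reach $\tau$. Let $v_y$ be the displacement of $y$ from its nearest point on $M$. The main result of \citet{CLY26} consists of their Theorems~4.1, 4.2, 4.4 and~4.7. We prove all four, with the following errors, uniformly for $\|v_y\|\le\tau-\varepsilon$ and small $\sigma$.
\begin{center}
\begin{tabular}{llll}
\hline
Target & \citet{CLY26} & Here & Theorem\\
\hline
Tangent space & $O(\sigma^2)$ & $O(\sigma^2)$ & \ref{th:tangent}\\
Dimension & exact as $\|v_y\|\to0$ & exact for $\|v_y\|\le\tau/4$ & \ref{th:tangent}\\
$\Pi$, totally umbilical & $O(\sigma)$ & $O(\sigma^2)$ & \ref{th:umb}\\
$\Pi$, hypersurface & $O(\|v_y\|+\sigma)$ & $O(\|v_y\|+\sigma^2)$ & \ref{th:hyp}\\
$\Pi$, any codimension & $O(\|v_y\|+\sigma^2)$ & $O(\|v_y\|+\sigma^2)$ & \ref{th:gen}\\
\hline
\end{tabular}
\end{center}
Corollaries~\ref{co:log} and~\ref{co:der} contain the density expansions of their Section~3, and Corollary~\ref{co:sample} gives their passage to sample-level rates. We do not revisit their discussion of level sets and density-induced metrics. Apart from calculus and matrix theory, the population results use only Federer's inequality~\eqref{eq:federer}.

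\section{Notation and Preliminaries}\label{sec:prelim}
We mostly keep the notation of \citet{CLY26}. The one lemma of this section is proved in Appendix~\ref{app:proj}.

\subsection{Reach and Curvature}
Let $1\le d<D$ and $k\ge6$. Let $M\subset\R^D$ be a compact $d$-dimensional $C^k$ submanifold without boundary, with volume measure $\mu$ and volume $V_M$. If $\phi$ is a local parametrization, $x=\phi(s)$ and $E=D\phi(s)$, then the second fundamental form $\Pi_x(Ez,Ez')$ is the normal component of $D^2\phi(s)(z,z')$. The mean curvature vector is $H_x=d^{-1}\operatorname{Tr}\Pi_x$.

The reach $\tau>0$ is the largest number such that each point $y$ of
\[
\mathcal T(\tau)=\{y\in\R^D:\operatorname{dist}(y,M)<\tau\}
\]
has exactly one nearest point $\pi(y)\in M$. By \citet[Theorem~4.18]{Fed59},
\begin{equation}\label{eq:federer}
\operatorname{dist}(x'-x,T_xM)\le\frac{\|x'-x\|^2}{2\tau},\qquad x,x'\in M.
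\end{equation}

\subsection{The Nearest-Point Projection}
For $y\in\mathcal T(\tau)$, put $v_y=y-\pi(y)$, and let $P_T(y)$ be the orthogonal projector onto $T_{\pi(y)}M$. Define a self-adjoint operator $A_y$ on $T_{\pi(y)}M$ by
\[
\langle A_yu,w\rangle=\langle u,w\rangle-\langle v_y,\Pi_{\pi(y)}(u,w)\rangle .
\]
Given any $C^k$ parametrization $\phi$ of a neighborhood of $\pi(y)$ in $M$, write
\[
f(y,s)=\tfrac12\|y-\phi(s)\|^2,\qquad s_y=\phi^{-1}(\pi(y)),\qquad E=D\phi(s_y).
\]
The point $s_y$ minimizes $f(y,\cdot)$, so $v_y$ is normal to $M$ and
\begin{equation}\label{eq:phase}
\partial_sf(y,s_y)=0,\qquad
\partial_s^2f(y,s_y)=E^\top E-\langle v_y,D^2\phi(s_y)\rangle=E^\top A_yE .
\end{equation}
The following facts are well known; see \citet{Foo84}, \citet{Hut86} and \citet{AM98}.

\begin{lemma}\label{lem:proj}
The eigenvalues of $A_y$ lie in $[1-\rho,1+\rho]$, where $\rho=\|v_y\|/\tau<1$. The maps $s_y$, $\pi$ and $P_T$ are $C^{k-1}$ in $y$. For $u,w\in T_{\pi(y)}M$,
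\[
\nabla\pi(y)=A_y^{-1}P_T(y),\qquad
\nabla\tfrac12\|v_y\|^2=v_y,\qquad
(\nabla_uP_T(y))w=\Pi_{\pi(y)}(A_y^{-1}u,w).
\]
\end{lemma}

\subsection{Conventions}
Fix $\varepsilon\in(0,\tau)$, and let $T(\tau-\varepsilon)$ be the compact set $\{y:\operatorname{dist}(y,M)\le\tau-\varepsilon\}$. Estimates are asserted for all $y\in T(\tau-\varepsilon)$ and $0<\sigma\le\sigma_0$. The number $\sigma_0\le1$, the constants $C$ and the constants in $O(\cdot)$ depend only on $M$ and $\varepsilon$, unless we indicate otherwise. The symbol $\nabla$ always acts on $y$, tensors carry the operator norm, and
\[
\delta=\|v_y\|+\sigma^2 .
\]
For two subspaces of equal dimension, the sine of the largest principal angle $\Theta$ equals the norm of the difference of their orthogonal projectors.

\section{Regularity and Expansions of the Noisy Density}\label{sec:density}
This section states the regularity theorem and reads off the expansions of $\log P_\sigma$. The proofs are in Section~\ref{sec:pf-density}.

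\subsection{The Normalized Density}
The density of a uniform point of $M$ plus independent $\mathcal N(0,\sigma^2I_D)$ noise is
\[
P_\sigma(y)=\frac1{V_M(2\pi\sigma^2)^{D/2}}\int_Me^{-\|y-x\|^2/(2\sigma^2)}\,d\mu(x).
\]
For $y\in\mathcal T(\tau)$ and real $\sigma\ne0$, set
\[
J(y,\sigma)=\frac1{(2\pi\sigma^2)^{d/2}}\int_Me^{-\psi(y,x)/\sigma^2}\,d\mu(x),
\qquad \psi(y,x)=\tfrac12\big(\|y-x\|^2-\|v_y\|^2\big).
\]
Then $J$ is positive and even in $\sigma$. With $L=\log J$ we have the exact identity
\begin{equation}\label{eq:split}
\log P_\sigma(y)=-\log\big(V_M(2\pi\sigma^2)^{\frac{D-d}2}\big)-\frac{\|v_y\|^2}{2\sigma^2}+L(y,\sigma).
\end{equation}

\begin{theorem}\label{th:smooth}
Put $J(y,0)=(\det A_y)^{-1/2}$. Then $J$, and hence $L$, is of class $C^{k-2}$ on $\mathcal T(\tau)\times\R$.
\end{theorem}

\begin{corollary}\label{co:log}
Write $L(y,\sigma)=F(y)+R(y,\sigma)$, where $F(y)=-\frac12\log\det A_y$. Then
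\[
\nabla^mR=O(\sigma^2)\quad(m=0,1,2),\qquad \nabla^3R=O(\sigma).
\]
In particular,
\[
P_\sigma(y)=\frac{e^{-\|v_y\|^2/(2\sigma^2)}}{V_M(2\pi\sigma^2)^{\frac{D-d}2}\sqrt{\det A_y}}\,\big(1+O(\sigma^2)\big).
\]
\end{corollary}

\subsection{Gradient and Hessian Expansions}
Let $\G=\nabla\log P_\sigma$ and $\Hs=\nabla^2\log P_\sigma$. Differentiating \eqref{eq:split} with Lemma~\ref{lem:proj} gives
\begin{equation}\label{eq:exact}
\G=-\frac{v_y}{\sigma^2}+\nabla L,\qquad
\Hs=\frac{A_y^{-1}P_T-I_D}{\sigma^2}+\nabla^2L .
\end{equation}
We replace the Hessian by a symmetric matrix that has the same ordered eigenspaces and a finite limit at zero noise:
\[
B_\sigma=I_D+\sigma^2\Hs,\qquad B_0=A_y^{-1}P_T .
\]

\begin{corollary}\label{co:der}
We have
\begin{gather}
\G(y)=-\frac{v_y}{\sigma^2}+\frac d2H_{\pi(y)}+O(\delta),\label{eq:grad}\\
B_\sigma-B_0=O(\sigma^2),\qquad \nabla B_\sigma-\nabla B_0=O(\sigma^2).\label{eq:B}
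\end{gather}
\end{corollary}

\section{Population Geometric Estimators}\label{sec:geometry}
We now state the error bounds for the estimators of \citet{CLY26}. They are proved in Section~\ref{sec:pf-geometry}. In this section $u,w$ range over $T_{\pi(y)}M$.

\subsection{Tangent Spaces and Dimension}
Let $\lambda_1\ge\dots\ge\lambda_D$ be the eigenvalues of $\Hs(y)$. Let $\widehat T_yM$ be the span of the eigenvectors for $\lambda_1,\dots,\lambda_d$, and let $\widehat P_T(y)$ be its orthogonal projector. Let $\widehat d$ be an index $i$ maximizing $\lambda_i-\lambda_{i+1}$.

\begin{theorem}\label{th:tangent}
We have $\lambda_d-\lambda_{d+1}\ge\frac25\sigma^{-2}$ and
\[
\sin\Theta(\widehat T_yM,T_{\pi(y)}M)\le C\sigma^2 .
\]
If moreover $\|v_y\|\le\tau/4$, then $\widehat d=d$.
\end{theorem}

\subsection{Totally Umbilical Submanifolds}
When the mean curvature determines $\Pi$, the gradient on $M$ is enough.

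\begin{theorem}\label{th:umb}
Suppose that $\Pi_x(u,w)=\langle u,w\rangle H_x$ on $M$. For $x\in M$, the form $\widehat\Pi^{\mathrm{umb}}_x(u,w)=\frac2d\langle u,w\rangle\G(x)$ satisfies
\[
\|\widehat\Pi^{\mathrm{umb}}_x-\Pi_x\|_\op\le C\sigma^2 .
\]
\end{theorem}

\subsection{Hypersurfaces}
In codimension one, the estimator is the curvature formula for a level set of $P_\sigma$.

\begin{theorem}\label{th:hyp}
Suppose that $D=d+1$ and $\|\G(y)\|\ge c_0>0$. Then
\[
\widehat\Pi^{\mathrm{hyp}}_y(u,w)=-\frac{\langle\Hs(y)u,w\rangle}{\|\G(y)\|^2}\,\G(y)
\]
satisfies $\|\widehat\Pi^{\mathrm{hyp}}_y-\Pi_{\pi(y)}\|_\op\le C(1+c_0^{-1})(\|v_y\|+\sigma^2)$.
\end{theorem}

\subsection{Arbitrary Codimension}
In general one differentiates the estimated projector, which involves $\nabla^3\log P_\sigma$.

\begin{theorem}\label{th:gen}
The projector $\widehat P_T$ is smooth in $y$, and $\widehat\Pi^{\mathrm{gen}}_y(u,w)=(\nabla_u\widehat P_T(y))w$ satisfies
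\[
\|\widehat\Pi^{\mathrm{gen}}_y-\Pi_{\pi(y)}(A_y^{-1}\cdot,\cdot)\|_\op\le C\sigma^2,
\qquad
\|\widehat\Pi^{\mathrm{gen}}_y-\Pi_{\pi(y)}\|_\op\le C(\|v_y\|+\sigma^2).
\]
\end{theorem}

\section{Sample-Level Estimators}\label{sec:sample}
Fix $\sigma$, and let $j_m=(P_\sigma,\nabla P_\sigma,\dots,\nabla^mP_\sigma)$. Let $\widetilde j_m$ be any estimate of this tuple of symmetric tensors, with error $\eta_m=\sup_{T(\tau-\varepsilon)}\|\widetilde j_m-j_m\|$.

Since the tangent space is unknown, all bilinear forms are now extended to $\R^D$. The target becomes $\Pi_{\pi(y)}(P_T\,\cdot,P_T\,\cdot)$, and the formulas of Theorems~\ref{th:hyp} and~\ref{th:gen} are evaluated at $(\widehat P_T\,\cdot,\widehat P_T\,\cdot)$. By the chain rule, the general curvature estimator is a function of $j_3(y)$, and the other estimators are functions of $j_2(y)$. A tilde denotes the result of substituting $\widetilde j_m$ for $j_m$.

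\begin{corollary}\label{co:sample}
Each of the following holds uniformly in $y$, once the relevant $\eta_m$ is below a threshold depending on $\sigma$:
\begin{align*}
\sin\Theta(\widetilde T_yM,T_{\pi(y)}M)&\le C\sigma^2+C_\sigma\eta_2,
&&\text{and }\widetilde d=d\text{ if }\|v_y\|\le\tau/4,\\
\|\widetilde\Pi^{\mathrm{hyp}}_y-\Pi_{\pi(y)}\|_\op&\le C\delta+C_\sigma\eta_2
&&\text{if }D=d+1\text{ and }\|\G(y)\|\ge c_0,\\
\|\widetilde\Pi^{\mathrm{gen}}_y-\Pi_{\pi(y)}\|_\op&\le C\delta+C_\sigma\eta_3 .
\end{align*}
In the second line the constants and the threshold also depend on $c_0$.
\end{corollary}

\citet[Section~6]{CLY26} assume kernels for which the usual uniform bounds of kernel estimation hold \citep[see][]{GG02}, so that suitable bandwidths give $\eta_m=O_P\big((\log N/N)^{2/(D+4+2m)}\big)$ from $N$ samples. With this same input, Corollary~\ref{co:sample} yields their exponents $2/(D+8)$ and $2/(D+10)$.

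\section{Proofs}\label{sec:proofs}

\subsection{Proofs for Section~\ref{sec:density}}\label{sec:pf-density}

\subsubsection{Proof of Theorem~\ref{th:smooth}}
\begin{proof}
The claim is local in $y$. Fix $y_0\in\mathcal T(\tau)$ and a parametrization $\phi$ with $\phi(0)=\pi(y_0)$. By \eqref{eq:phase} and Lemma~\ref{lem:proj}, the matrix $\partial_s^2f(y_0,0)$ is positive definite. Hence there are $c>0$ and open balls $U\ni y_0$ and $\Omega\ni0$, with closures in $\mathcal T(\tau)$ and in the domain of $\phi$, such that
\[
\partial_s^2f\ge cI_d\quad\text{on }\overline U\times\overline\Omega .
\]
Choose a $C^k$ function $\chi$ on $M$ that is supported in $\phi(\Omega)$ and equals $1$ on an open neighborhood $W$ of $\pi(y_0)$. Shrink $U$ so that $\pi(\overline U)\subset W$. Inserting $\chi$ and $1-\chi$ in the integral splits $J$ as $J_{\mathrm{near}}+J_{\mathrm{far}}$.

Nearest points are unique, so $\psi>0$ on $\overline U\times(M\setminus W)$. The function $(t,\sigma)\mapsto|\sigma|^{-d}e^{-t/\sigma^2}$, extended by zero at $\sigma=0$, is $C^\infty$ on $(0,\infty)\times\R$. Compose it with $\psi$ and differentiate under the integral over the compact set $M\setminus W$. This shows that $J_{\mathrm{far}}$, extended by zero at $\sigma=0$, is $C^{k-1}$ on $U\times\R$.

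For the near part, let $a=(\chi\circ\phi)\sqrt{\det(D\phi^\top D\phi)}$, a $C^{k-1}$ function with compact support in $\Omega$. We have $\psi(y,\phi(s))=f(y,s)-f(y,s_y)$ and $\partial_sf(y,s_y)=0$. Substitute $s=s_y+\sigma z$ and use Taylor's formula in integral form on the convex set $\Omega$. For either sign of $\sigma$, this gives exactly
\begin{equation}\label{eq:near}
\begin{aligned}
J_{\mathrm{near}}(y,\sigma)&=(2\pi)^{-d/2}\int_{\R^d}a(s_y+\sigma z)\,e^{-q(y,\sigma,z)}\,dz,\\
q(y,\sigma,z)&=\int_0^1(1-t)\,z^\top\partial_s^2f(y,s_y+t\sigma z)\,z\,dt\ \ge\ \tfrac c2\|z\|^2 .
\end{aligned}
\end{equation}
Here $q$ is defined where $s_y+\sigma z\in\Omega$, and the integrand is zero elsewhere.

Formula \eqref{eq:near} contains no division by $\sigma$. Since $a$ has compact support in $\Omega$, the integrand is $C^{k-2}$ on all of $U\times\R\times\R^d$. The derivatives of $a$, $s_y$ and $\partial_s^2f$ up to order $k-2$ are bounded on the sets in question. By the chain rule, every $(y,\sigma)$-derivative of the integrand of order $m\le k-2$ is therefore at most a constant times $(1+\|z\|)^{3m}e^{-c\|z\|^2/2}$. By dominated convergence, \eqref{eq:near} defines a $C^{k-2}$ function on $U\times\R$.

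At $\sigma=0$ we have $q=\frac12z^\top E^\top A_yEz$ and $a(s_y)=\sqrt{\det(E^\top E)}$. Thus
\[
J_{\mathrm{near}}(y,0)=\sqrt{\frac{\det(E^\top E)}{\det(E^\top A_yE)}}=(\det A_y)^{-1/2}.\qedhere
\]
\end{proof}

\subsubsection{Proof of Corollary~\ref{co:log}}
\begin{proof}
Since $k\ge6$, all derivatives of $L$ of order at most four are bounded on the compact set $T(\tau-\varepsilon)\times[-1,1]$. We have $\nabla^mR=\nabla^mL(y,\sigma)-\nabla^mL(y,0)$, which is $O(\sigma)$ for $m=3$. For $m\le2$, the function $\nabla^mL(y,\cdot)$ is $C^2$ and even. Its derivative at $0$ therefore vanishes, and the difference is $O(\sigma^2)$. Exponentiating \eqref{eq:split} gives the formula for $P_\sigma$.
\end{proof}

\subsubsection{Proof of Corollary~\ref{co:der}}
\begin{proof}
By \eqref{eq:exact}, $B_\sigma-B_0=\sigma^2\nabla^2L$. Since $\nabla^2L$ and $\nabla^3L$ are bounded, \eqref{eq:B} follows.

The segment from $x=\pi(y)$ to $y$ lies in $T(\tau-\varepsilon)$. Corollary~\ref{co:log} and the mean value theorem give
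\begin{equation}\label{eq:freeze}
\nabla^mL(y,\sigma)=\nabla^mF(x)+O(\delta),\qquad m=1,2.
\end{equation}
From $\log\det(I-S)=-\operatorname{Tr}S+O(\|S\|^2)$ we get $F(y)=\frac d2\langle v_y,H_{\pi(y)}\rangle+O(\|v_y\|^2)$. At points of $M$ we have $v_y=0$ and $\nabla v_y=I_D-P_T$. Hence
\begin{equation}\label{eq:F}
F(x)=0,\qquad \nabla F(x)=\tfrac d2H_x\qquad(x\in M).
\end{equation}
Together with \eqref{eq:exact} and \eqref{eq:freeze}, this proves \eqref{eq:grad}.
\end{proof}

\subsection{Proofs for Section~\ref{sec:geometry}}\label{sec:pf-geometry}

\subsubsection{Proof of Theorems~\ref{th:tangent} and~\ref{th:gen}}
\begin{proof}
The matrix $B_0(y)$ vanishes on the normal space. By Lemma~\ref{lem:proj}, its $d$ eigenvalues on the tangent space lie in
\[
\Big[\frac1{1+\rho},\frac1{1-\rho}\Big]\subset\Big[\frac12,\frac\tau\varepsilon\Big],\qquad \rho=\frac{\|v_y\|}\tau .
\]
Its $d$-th spectral gap is thus at least $1/2$. If $\rho\le1/4$, that gap is at least $4/5$, and every other gap is at most $4/3-4/5=8/15$. Using \eqref{eq:B}, choose $\sigma_0$ so that $\|B_\sigma-B_0\|_\op\le1/20$. By Weyl's inequality, the gaps $\sigma^2(\lambda_i-\lambda_{i+1})$ of $B_\sigma$ differ from those of $B_0$ by at most $1/10$. This proves the gap bound and the assertion about $\widehat d$.

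Let $\mathcal K$ be the compact set of symmetric matrices within distance $1/20$ of some $B_0(y)$, $y\in T(\tau-\varepsilon)$. Let $\Gamma\subset\mathbb C$ be the circle with diameter $[1/4,\tau/\varepsilon+1]$. For symmetric $B$ in a neighborhood of $\mathcal K$, this circle avoids the spectrum and encloses exactly the $d$ largest eigenvalues. Diagonalizing $B$ shows that their spectral projector is
\[
\mathsf P(B)=\frac1{2\pi i}\oint_\Gamma(\zeta I_D-B)^{-1}\,d\zeta .
\]
So $\mathsf P$ is smooth near $\mathcal K$, and its first two derivatives are bounded on $\mathcal K$. Now $\widehat P_T=\mathsf P(B_\sigma)$ and $P_T=\mathsf P(B_0)$, and the segment from $B_0(y)$ to $B_\sigma(y)$ lies in $\mathcal K$. As $\nabla B_0$ is bounded, \eqref{eq:B} and the mean value theorem give
\begin{equation}\label{eq:P}
\widehat P_T-P_T=O(\sigma^2),\qquad
\nabla\widehat P_T-\nabla P_T=D\mathsf P(B_\sigma)\nabla B_\sigma-D\mathsf P(B_0)\nabla B_0=O(\sigma^2).
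\end{equation}
The first estimate completes Theorem~\ref{th:tangent}. The second gives Theorem~\ref{th:gen}, because $(\nabla_uP_T)w=\Pi_{\pi(y)}(A_y^{-1}u,w)$ and $A_y^{-1}-I=O(\|v_y\|)$ by Lemma~\ref{lem:proj}.
\end{proof}

\subsubsection{Proof of Theorem~\ref{th:umb}}
\begin{proof}
At $x\in M$, \eqref{eq:grad} reads $\frac2d\G(x)=H_x+O(\sigma^2)$. Multiply by $\langle u,w\rangle$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{th:hyp}}
\begin{proof}
Let $x=\pi(y)$, take unit vectors $u,w\in T_xM$, and put
\[
b=\Pi_x(A_y^{-1}u,w)=\Pi_x(u,w)+O(\|v_y\|).
\]
The definition of $A_y$ gives $\langle v_y,b\rangle=\langle(A_y^{-1}-I)u,w\rangle$. The two singular terms of \eqref{eq:exact} therefore cancel in the following sum, and \eqref{eq:freeze} gives
\begin{align*}
\langle\Hs u,w\rangle+\langle\G,b\rangle
&=\nabla^2L(u,w)+\langle\nabla L,b\rangle\\
&=\nabla^2F(x)(u,w)+\langle\nabla F(x),\Pi_x(u,w)\rangle+O(\delta).
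\end{align*}
By \eqref{eq:F}, $F\circ\phi=0$ and $\nabla F(x)$ is normal. Differentiating $F\circ\phi$ twice shows that the first two terms of the last line add up to zero. With $\nu=\G/\|\G\|$, it follows that
\[
\widehat\Pi^{\mathrm{hyp}}_y(u,w)=\langle\nu,b\rangle\nu+O(\delta/c_0).
\]
The bounded vector $b$ lies on the normal line at $x$, and the angle between $\nu$ and that line has sine $\|P_T\nu\|$. By \eqref{eq:grad}, $P_T\G=O(\delta)$. Hence
\[
\|\langle\nu,b\rangle\nu-b\|=\|b\|\,\|P_T\nu\|=O(\delta/c_0),
\]
and so $\widehat\Pi^{\mathrm{hyp}}_y(u,w)=\Pi_x(u,w)+O(\|v_y\|+\delta/c_0)$.
\end{proof}

\subsection{Proof for Section~\ref{sec:sample}}
\begin{proof}[Proof of Corollary~\ref{co:sample}]
First we check that evaluating at $\widehat P_T$ in place of $P_T$ preserves the population bounds. Put $\Delta=\widehat P_T-P_T=O(\sigma^2)$. Since $\nabla\widehat P_T$ is bounded by \eqref{eq:P}, the general estimator changes by $O(\sigma^2)$. By \eqref{eq:exact}, $\Hs=O(\sigma^{-2})$ and $\Hs P_T=O(\delta\sigma^{-2})$. Therefore
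\[
\widehat P_T\Hs\widehat P_T-P_T\Hs P_T=\Delta\Hs P_T+P_T\Hs\Delta+\Delta\Hs\Delta=O(\delta),
\]
and the hypersurface estimator changes by $O(\delta/c_0)$.

For fixed $\sigma$, the values $j_m(y)$ form a compact set; in the hypersurface case we keep only those with $\|\G(y)\|\ge c_0$. On this set $P_\sigma>0$ and $B_\sigma\in\mathcal K$. So $B_\sigma$, the projector and the curvature estimators are smooth functions of $j_m$ near this set, and substituting $\widetilde j_m$ changes them by at most $C_\sigma\eta_m$ when $\eta_m$ is small. Finally, for $\|v_y\|\le\tau/4$ the $d$-th gap of $B_\sigma$ exceeds all others by at least $4/5-8/15-2/10=1/15$. It remains the largest when $\eta_2$ is small.
\end{proof}

\appendix
\section{Proof of the Lemma in Section~\ref{sec:prelim}}\label{app:proj}
\begin{proof}[Proof of Lemma~\ref{lem:proj}]
Apply \eqref{eq:federer} to $x=\phi(s_y)$ and $x'=\phi(s_y+tz)$, divide by $t^2$ and let $t\to0$. This gives $\|\Pi_x(u,u)\|\le\|u\|^2/\tau$ for $u=Ez$, and hence the bounds on $A_y$.

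The map $\pi$ is continuous, because $M$ is compact and nearest points are unique. By \eqref{eq:phase}, $s_y$ is then a continuous nondegenerate solution of the $C^{k-1}$ equation $\partial_sf(y,s)=0$. The implicit function theorem shows that $s_y$ is $C^{k-1}$. So are $\pi(y)=\phi(s_y)$ and $P_T=E(E^\top E)^{-1}E^\top$.

Differentiating $\partial_sf(y,s_y)=0$ in a direction $\omega\in\R^D$ gives $E^\top A_yE\,\nabla_\omega s_y=E^\top\omega$, that is, $A_y\nabla_\omega\pi=P_T\omega$. Since $\nabla_\omega\pi$ is tangent,
\[
\nabla_\omega\tfrac12\|v_y\|^2=\langle v_y,\omega-\nabla_\omega\pi\rangle=\langle v_y,\omega\rangle .
\]
Finally, differentiate $P_T(y)D\phi(s_y)z=D\phi(s_y)z$ in the direction $u$:
\[
(\nabla_uP_T)Ez=(I_D-P_T)D^2\phi(s_y)(\nabla_us_y,z)=\Pi_x(\nabla_u\pi,Ez)=\Pi_x(A_y^{-1}u,Ez).\qedhere
\]
\end{proof}

\end{document}
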